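# The Burn-in of Gaussian Filters for Logistic Regression Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many examples a one-pass Gaussian filter needs before it attains the fast excess risk rate in logistic regression. The filters we consider include the extended Kalman filter, the online Laplace approximation, recursive variational inference and assumed density filtering. The known global guarantee requires a truncation of the update, and its burn-in is exponential in the conditioning of the problem. Suppose that both labels have conditional probability at least $1/\kappa$ and that the feature second moment matrix has eigenvalues at least $1/\kappa$. We show that, with no truncation, projection or warm start, each of these filters attains excess risk $O(d/n)$ on a well-specified model after $\exp(O(\log^2\kappa))$ examples. We also construct a well-specified model on which each of them stays far from the optimum for $\exp(\Omega(\log^2\kappa))$ examples. The worst-case burn-in is therefore $\kappa^{\Theta(\log\kappa)}$, whereas that of empirical risk minimization is polynomial in $\kappa$.

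## 1 Introduction

We study the excess risk of learners that summarize a stream of labeled examples by a Gaussian distribution over linear classifiers. Let $(x_1,y_1),(x_2,y_2),\dots$ be i.i.d. copies of $(x,y)\in\mathbb R^d\times\{0,1\}$. Write $\sigma(z)=1/(1+e^{-z})$ and $h=\sigma'$. The logistic loss, the risk and the excess risk are
$$\ell(z,y)=\log(1+e^z)-yz,\qquad L(w)=\mathbb E\,\ell(x^\top w,y),\qquad \mathcal E(w)=L(w)-L(w_*),$$
where $w_*$ minimizes $L$ over $\mathbb R^d$. Put $H=\nabla^2L(w_*)$. The model is *well specified* if $\Pr(y=1\mid x)=\sigma(x^\top w_*)$.

In a well-specified model, empirical risk minimization has excess risk $O(d/n)$ once $n$ exceeds a threshold, which we call the *burn-in*. Its burn-in is polynomial in the parameter $\kappa$ described in the abstract [16]. Averaged stochastic gradient descent has expected excess risk $\kappa^{O(1)}/n$ [3]. We ask whether Gaussian filters enjoy a similar guarantee. They need no step size, and they report a covariance along with the estimate. The extended Kalman filter (EKF) is also an instance of the online natural gradient method [1, 14].

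The obstacle is that a filter measures curvature at its own iterates, which may be far from $w_*$. Bercu, Godichon-Baggioni and Portier [4] left the convergence of the plain recursion open, and proved asymptotic efficiency after putting a floor under the curvature weights. De Vilmarest and Wintenberger [8] obtained a finite-sample bound for such a truncated EKF. Their convergence time is exponential in a power of $1/\lambda_{\min}(\mathbb E\,xx^\top)$ and doubly exponential in $\|w_*\|$. Lee, Choi, Kim and Chae [11] avoid truncation by starting from a batch estimator, and observe that in their logistic experiments the filter does well without this warm start. These works leave two questions. What finite-sample guarantee does the unmodified filter have? Is its burn-in polynomial?

We answer both by showing that the worst-case burn-in is $\exp(\Theta(\log^2\kappa))$.

The upper bound builds on an observation of Mahdavi and Jin [12, Lemma 1]: when both labels have probability bounded below, the second moment of the gradient dominates that of the features at *every* parameter value. They combine this with a quadratic potential and martingale concentration to analyze a Newton method preconditioned by the feature covariance. We use the same inequality to control a preconditioner that we are not free to change. Label noise makes the iterate diffuse along any direction in which the filter's covariance stays large. Since the iterate is confined to a bounded set, the covariance must shrink. We also use the self-concordance of the logistic loss [2] and the view of the EKF as a minimizer of accumulated quadratic models [5]. A deterministic counterpart of our global rate is the analysis of Newton's method under Hessian stability [9], and the local phase is related to [8, 11, 13]. For the lower bound, we build a distribution on which old curvature has to be outweighed by new curvature $\Omega(\log^2\kappa)$ times.

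## 2 The Algorithms

All the filters keep a Gaussian $\mathcal N(w_t,P_t)$ with precision $A_t=P_t^{-1}$. They differ only in two scalars.

> **Algorithm 1 (Gaussian filter).** Set $w_0=0$ and $A_0=I$. For $t=1,2,\dots$:
>
> 1. Receive $(x_t,y_t)$. Compute $z_t=x_t^\top w_{t-1}$, $v_t=x_t^\top P_{t-1}x_t$ and $r_t=\sigma(z_t)-y_t$.
> 2. Compute $a_t$ and $b_t$ from $(t,z_t,v_t,y_t)$.
> 3. Update $w_t=w_{t-1}-b_tP_{t-1}x_t$ and $A_t=A_{t-1}+a_tx_tx_t^\top$.

Dropping the index, the usual choices are the following.

- *EKF:* $a=h(z)$ and $b=r/(1+av)$.
- *Truncated EKF* [8]: $a=\max\{h(z),t^{-\nu}\}$ and $b=r/(1+av)$. We cover $\nu\ge1/3$.
- *Online Laplace* [17]: $b=\sigma(\xi)-y$ and $a=h(\xi)$, where $\xi=z-bv$.
- *Recursive variational inference* [10]: $b=\mathbb E\sigma(\xi)-y$ and $a=\mathbb Eh(\xi)$, where $\xi\sim\mathcal N(z-bv,\,v/(1+av))$.
- *Assumed density filtering* [15]: $z-bv$ and $v/(1+av)$ are the mean and variance of the density proportional to $\exp(-\ell(\xi,y)-(\xi-z)^2/(2v))$.

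We call a filter *admissible* if, whenever $v\le1$,
$$|b|\le1,\qquad |b-r|\le C_0av,\qquad e^{-C_0v}h(z)\le a\le\max\{e^{C_0v}h(z),\,t^{-1/3}\}.\tag{1}$$

**Lemma 1.** *There is an absolute constant $C_0$ for which all five filters are admissible.*

We fix this $C_0$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. An invertible linear change of coordinates, applied consistently to the features and the prior, leaves $z_t$ and $v_t$ unchanged.

We will use that $h$ is even and decreasing in $|z|$, that $e^{-|z|}/4\le h(z)\le e^{-|z|}$, that $|h'|,|h''|\le h$, and that $(\log h)''\ge-1/2$.

## 3 Main Results

Let $\kappa\ge3$. The first assumption combines the noise condition of [12] with a nondegenerate design.

**Assumption I.** Almost surely, $\|x\|\le1$ and $1/\kappa\le\Pr(y=1\mid x)\le1-1/\kappa$. Moreover, $\mathbb E\,xx^\top\succeq I/\kappa$.

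This makes $L$ coercive and strictly convex, so $w_*$ exists and is unique. It also gives $d\le\kappa$.

**Assumption II.** Almost surely $|x^\top w_*|\le B$, where $1\le B\le\log\kappa$.

In a well-specified model, Assumption I implies Assumption II with $B=\log\kappa$. The first inequality below is the version of [12, Lemma 1] that we need.

**Lemma 2.** *Under Assumptions I and II, for every $w$, with $s=\|w-w_*\|$,*
$$\mathbb E\big[(\sigma(x^\top w)-y)^2xx^\top\big]\succeq\frac{I}{2\kappa^2},\qquad H\succeq\frac I{4\kappa^2},\qquad \mathcal E(w)\ge\frac{\min\{s,s^2\}}{11\kappa^2}.$$

*Proof.* Given $x$, the mean of $(\sigma(x^\top w)-y)^2$ is at least $\operatorname{Var}(y\mid x)\ge1/(2\kappa)$. Also $h(x^\top w_*)\ge1/(4\kappa)$. These give the first two claims. Since $|h'|\le h$, we have $\nabla^2L(w)\succeq e^{-s}H$. Integrating twice along the segment from $w_*$ gives $\mathcal E(w)\ge(e^{-s}+s-1)/(4\kappa^2)$. Finally, $e^{-s}+s-1\ge\min\{s,s^2\}/e$. ∎

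Let $G_n=\sum_{t\le n}(\sigma(x_t^\top w_*)-y_t)x_t$. The first theorem shows that the last iterate has the same first-order expansion as the empirical risk minimizer. The expansion does not require a well-specified model.

**Theorem 1.** *Suppose Assumptions I and II hold and the filter is admissible. For $n\ge1$ and $\delta\in(0,1)$, let $N=(\kappa\log(en/\delta))^{CB}$. With probability at least $1-\delta$,*
$$\Big\|w_n-w_*+\frac{H^{-1}G_n}{n}\Big\|\le\frac Nn,\qquad\Big|\mathcal E(w_n)-\frac{G_n^\top H^{-1}G_n}{2n^2}\Big|\le\frac N{n^{3/2}}.$$
*If the model is well specified and $n\ge(\kappa\log(e/\delta))^{CB}$, then with probability at least $1-\delta$,*
$$\mathcal E(w_n)\le C\,\frac{d+\log(1/\delta)}n.$$

At constant confidence, the burn-in is thus at most $\exp(C\log^2\kappa)$. The second theorem matches this bound.

**Theorem 2.** *For every sufficiently large $\kappa$, there is a well-specified distribution satisfying Assumption I, with $d\le\log\kappa$ and finitely supported features, that has the following property. For every admissible filter, with probability at least $1-\kappa^{-c}$,*
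$$\|w_n-w_*\|\ge1\quad\text{and}\quad\mathcal E(w_n)\ge\frac1{11\kappa^2}\qquad\text{for all }n\le\exp(c\log^2\kappa).$$

**Remark 1.** Theorem 1 replaces the exponential convergence time of [8] by a quasi-polynomial one, which is polynomial when $B$ is bounded. Unlike [8], it assumes label noise. This holds automatically in a well-specified model with bounded features.

Theorem 2 rules out every bound of the form $\kappa^{O(1)}n^{-\gamma}$ with a fixed $\gamma>0$. The filters therefore need superpolynomially more examples than empirical risk minimization or averaged stochastic gradient descent. A polynomial guarantee requires a change to the algorithm, such as a warm start, and the truncation in Section 2 is not enough.

## 4 Analysis

Both proofs use the next two lemmas. They hold for $\|x\|\le1$, $w_0=0$ and any $A_0\succeq I$. Proofs omitted from the main text are in the appendices.

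Let $\mathbb E_t$ denote expectation given the first $t$ examples. Put
$$p_t=\|P_t\|,\qquad\epsilon_t=v_t+t^{-1/3}\,\mathbf 1\{h(z_t)<t^{-1/3}\}.$$
The sequence $p_t$ is nonincreasing, and $v_t\le p_{t-1}\le1$. By (1), $a_t\le C$ and $|a_t-h(z_t)|+|b_t-r_t|\le C\epsilon_t$.

**Lemma 3.** *For every $u\in\mathbb R^d$, which may depend on the data,*
$$A_n(w_n-u)=-A_0u+\sum_{t\le n}\big[h(z_t)\,x_t^\top(w_{t-1}-u)-r_t+e_t\big]x_t,$$
*where $|e_t|\le C\epsilon_t\big(1+|x_t^\top(w_{t-1}-u)|\big)$.*

*Proof.* The update gives
$$A_t(w_t-u)-A_{t-1}(w_{t-1}-u)=\big[a_t\,x_t^\top(w_{t-1}-u)-a_tb_tv_t-b_t\big]x_t.$$
Sum over $t$. ∎

**Lemma 4.** *Let $D_t=\nabla L(w_t)^\top P_t\nabla L(w_t)+\mathbb E_t\big[a_{t+1}\|P_tx_{t+1}\|^2\big]$. For each $k\ge0$, with probability at least $1-\delta$, for all $l\ge k$,*
$$L(w_l)+\frac14\sum_{t=k}^{l-1}D_t\le L(w_k)+Cp_k\big(d+\log(1/\delta)\big).$$

### 4.1 Proof of Theorem 1

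Fix $n$ and $\delta$, and let $\Lambda=\kappa\log(en/\delta)$. The letter $Q$ denotes a quantity $\Lambda^C$, with $C$ changing between occurrences. All times are at most $n$. We use $O(nd^2)$ concentration events, each with failure probability $\delta/(Cnd^2)$, and work on their intersection.

Write $\Delta_t=w_t-w_*$ and $\mathcal E_t=\mathcal E(w_t)$. Lemma 4 gives
$$\mathcal E_l+\frac14\sum_{t=k}^{l-1}D_t\le\mathcal E_k+Qp_k\qquad(0\le k\le l).\tag{2}$$
Taking $k=0$ and using Lemma 2,
$$\sum_{t<n}D_t\le Q,\qquad\max_t\|\Delta_t\|\le Q.\tag{3}$$
We stop every martingale below when the second bound in (3) first fails. Its increments are then at most $Q$, so Azuma's inequality bounds it by $Q\sqrt l$ at time $l$.

The first step uses label noise to show that the covariance shrinks.

**Lemma 5.** *For $l\ge1$, we have $p_l\le Ql^{-1/3}$, and hence $\epsilon_l\le Ql^{-1/3}$.*

*Proof.* Consider the step from time $t$, and drop the indices. The increment of $\|\Delta\|^2$ is
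$$Y=-2b\,\Delta^\top Px+b^2\|Px\|^2,\qquad|Y|\le Qp.$$
By Lemma 2, $\mathbb E_t[r^2\|Px\|^2]\ge p^2/(2\kappa^2)$. Since $b^2\ge r^2/2-(b-r)^2$, condition (1) gives
$$\mathbb E_t\big[b^2\|Px\|^2\big]\ge\frac{p^2}{4\kappa^2}-CD.$$
It also gives
$$\|\mathbb E_t[bPx]\|\le\|P\nabla L\|+Cp\,\mathbb E_t[a\|Px\|]\le C\sqrt{pD}.$$
Therefore $\mathbb E_tY_t\ge p_t^2/(4\kappa^2)-Q\sqrt{p_tD_t}-CD_t$.

Let $\Sigma_l=\sum_{t<l}p_t^2$. By Hoeffding's lemma,
$$\exp\Big(s\sum_{t<l}(\mathbb E_tY_t-Y_t)-\tfrac12s^2Q^2\Sigma_l\Big)$$
is a supermartingale. Choosing $s=1/(4\kappa^2Q^2)$ yields $\sum_{t<l}(\mathbb E_tY_t-Y_t)\le\Sigma_l/(8\kappa^2)+Q$. Also $\sum_{t<l}Y_t\le\|\Delta_l\|^2\le Q$. Using (3) and the Cauchy–Schwarz inequality twice,
$$\Sigma_l\le Q+Q\sum_{t<l}\sqrt{p_tD_t}\le Q+Q(l\,\Sigma_l)^{1/4}.$$
Hence $\Sigma_l\le Ql^{1/3}$. The claim follows from $lp_l^2\le\Sigma_l$. ∎

The second step gives a slow rate that holds from the start.

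**Lemma 6.** *For $l\ge1$, we have $\|\Delta_l\|\le Ql^{-\beta_0}$, where $\beta_0$ is a power of $1/2$ with $c/B\le\beta_0\le1/4$.*

We first finish the proof of the theorem and then prove this lemma. Since $|a_t-h(x_t^\top w_*)|\le C(\epsilon_t+\|\Delta_{t-1}\|)$, we have
$$\|A_l-lH\|\le Q\sqrt l+C\sum_{t\le l}\big(\epsilon_t+\|\Delta_{t-1}\|\big).\tag{4}$$
By Lemmas 5 and 6, the right side is at most $Ql^{1-\beta_0}$. So there is $N_0=\Lambda^{CB}$ such that, for $l\ge N_0$,
$$p_l\le8\kappa^2/l,\qquad\|\Delta_{l-1}\|\le1,\qquad h(z_l)\ge1/(4e\kappa)\ge l^{-1/3}.$$
In particular, $\sum_{t\le n}\epsilon_t\le\Lambda^{CB}$. Apply Lemma 3 with $u=w_*$ and expand $\sigma$ around $z_t$. After enlarging $N_0$, we get
$$\|A_l\Delta_l+G_l\|\le N_0+C\sum_{1\le t<l}\|\Delta_t\|^2.\tag{5}$$
Moreover, $\|G_l\|\le Q\sqrt l$.

Suppose that $\|\Delta_t\|\le(N/t)^\beta$ for all $t\ge1$, where $N\ge N_0$ and $\beta\le1/4$. For $l\ge N$, inequality (5) gives
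$$\|\Delta_l\|\le\frac Ql\Big(\sqrt l+N+l(N/l)^{2\beta}\Big)\le Q(N/l)^{2\beta}.$$
For $l<N$, the same bound follows from (3). We can thus double $\beta$ by multiplying $N$ by $Q^{1/(2\beta)}$, with the same $Q$ each time. Starting from Lemma 6, we reach $\beta=1/2$ at a total cost of at most $Q^{1/\beta_0}$. Consequently,
$$\|\Delta_t\|\le\Lambda^{CB}/\sqrt t.$$

Substituting this into (4) and (5) gives $\|nH\Delta_n+G_n\|\le\Lambda^{CB}$, which proves the first claim. The second follows from $\mathcal E_n=\frac12\Delta_n^\top H\Delta_n+O(\|\Delta_n\|^3)$.

In a well-specified model, $H^{-1/2}G_n$ is a sum of independent centered vectors with identity covariance and norm at most $2\kappa$. Talagrand's inequality in Bousquet's form [6] gives, with probability at least $1-\delta$,
$$\|H^{-1/2}G_n\|\le C\Big(\sqrt{nd}+\sqrt{n\log(1/\delta)}+\kappa\log(1/\delta)\Big).$$
After halving $\delta$, the last claim follows whenever $n\ge\Lambda^{CB}$. To remove $n$ from this threshold, use $\log(en/\delta)\le sn^{1/s}\log(e/\delta)$ with $s=2CB$, together with $B\le\kappa$. ∎

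*Proof of Lemma 6.* Define
$$V_t=\Delta_t^\top A_t\Delta_t,\qquad\Gamma_t=\nabla L(w_t)^\top\Delta_t=\mathbb E_x\big[(\sigma(x^\top w_t)-\sigma(x^\top w_*))\,x^\top\Delta_t\big].$$
Convexity gives $\Gamma_t\ge\mathcal E_t$. The Cauchy–Schwarz inequality gives $D_t\ge\Gamma_t^2/V_t$, where $0/0=0$.

For $|z_*|\le B$ and every $z$, we have
$$h(z)(z-z_*)^2\le3B\,(\sigma(z)-\sigma(z_*))(z-z_*).\tag{6}$$
Indeed, with $s=|z-z_*|$, we have $|\sigma(z)-\sigma(z_*)|\ge h(z)(1-e^{-s})\ge h(z)s/(1+s)$. This settles the case $s\le2B$. Otherwise $|z|>|z_*|$, so $h\ge h(z)$ on the segment between the two points, and (6) holds again.

With $s_t=x_t^\top\Delta_{t-1}$,
$$V_t-V_{t-1}=a_t(s_t-b_tv_t)^2-2b_ts_t+b_t^2v_t=h(z_t)s_t^2-2r_ts_t+O(Q\epsilon_t).$$
By (6), the conditional mean of $h(z_t)s_t^2-2r_ts_t$ is at most $3B\Gamma_{t-1}$. Combine this with Azuma's inequality, (2), (3) and Lemma 5. For one fixed $Q_1=\Lambda^C$, we have $\Gamma_t\le Q_1$ and, for $1\le k\le l$,
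$$V_l\le Q_1l^{2/3}+3B\sum_{t<l}\Gamma_t,\qquad\mathcal E_l+\frac14\sum_{t=k}^{l-1}\frac{\Gamma_t^2}{V_t}\le\mathcal E_k+Q_1k^{-1/3}.\tag{7}$$

Fix $l$ with $\mathcal E_l>0$. Put $\varepsilon=\min\{1,\mathcal E_l/2\}$ and $k_0=\lceil(128BQ_1/\varepsilon)^3\rceil$, and suppose $l\ge k_0$. By (7), $\mathcal E_t\ge\varepsilon$ on $[k_0,l]$. On this interval, the quantity
$$U_t=Q_1k_0+\sum_{s=k_0}^{t-1}\Gamma_s$$
satisfies $U_t\ge\varepsilon t$ and $V_t\le4BU_t$.

Let $k_{i+1}$ be the first time at which $U_t\ge2U_{k_i}$. Then $U_{k_{i+1}}\le3U_{k_i}$. If $k_{i+1}\le l$, then over the range $k_i\le t<k_{i+1}$ we have $\sum\Gamma_t/V_t\ge1/(8B)$. On the same range, (7) gives $\Gamma_t\ge\mathcal E_t\ge\mathcal E_{k_{i+1}}/2$. Using (7) once more,
$$\Big(1+\frac1{64B}\Big)\mathcal E_{k_{i+1}}\le\mathcal E_{k_i}+\frac\varepsilon{128B},\qquad\text{so}\qquad\Big(1+\frac1{128B}\Big)\mathcal E_{k_{i+1}}\le\mathcal E_{k_i}.$$
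At most $256B\log(Q_1/\varepsilon)$ such epochs can end by time $l$. Thus
$$\varepsilon l\le U_l\le2Q_1k_0\,3^{256B\log(Q_1/\varepsilon)},$$
which gives $l\le(Q/\varepsilon)^{CB}$. This also holds if $l<k_0$. Hence $\mathcal E_l\le2Q_1\varepsilon\le Ql^{-c/B}$. Finally, Lemma 2 and (3) give $\|\Delta_l\|^2\le Q\mathcal E_l$. ∎

### 4.2 Proof of Theorem 2

The construction has a linear functional $\tau$ of the parameter that must fall to zero, and $\Theta(m)$ groups of features, where $m$ is proportional to $\log\kappa$. Each group delays one fourfold decrease of $\tau$, so that the number of examples is multiplied by at least $e^m$.

**The distribution.** Let $K\ge10$ be an even absolute constant, chosen at the end, and let $m$ be a sufficiently large integer. Put $M=Km/2$ and $J=\lfloor m/2\rfloor$. For $0\le k\le M$, put
$$\chi_k=(1+2/K)^k\le e^m,\qquad\mu_k=4m+K(M-k).$$
Write a parameter as $w=(\alpha,\theta,\eta_1,\dots,\eta_J)$, so that $d=J+2$. Define the linear functionals
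$$\tau=2\mu_0\alpha-\theta,\qquad\zeta_j=2\mu_04^j\alpha+\eta_j.$$
For $1\le j\le J$ and $0\le k\le M$, define the feature $x_{jk}$ by
$$x_{jk}^\top w=\mu_k\alpha-4^j\tau+\chi_k\zeta_j.$$
Each $x_{jk}$ has probability $\pi=1/(2J(M+1))$. The remaining probability $1/2$ is on the first coordinate vector $x^\circ$, for which $x^{\circ\top}w=\alpha$.

Labels follow the logistic model whose parameter $w_*$ is given by $\alpha=1$ and $\tau=\zeta_1=\dots=\zeta_J=0$. Thus $x_{jk}^\top w_*=\mu_k$.

All features have norm at most $e^{3m}$. We also have
$$\|w\|\le e^{3m}\max_x|x^\top w|,\tag{8}$$
where the maximum is over the support. To see this, suppose the maximum is 1. Then $|\alpha|\le1$. Comparing $k=0$ with $k=1$ gives $|\zeta_j|\le K^2$, and then $|\tau|\le\mu_0+K^2+1$. These bounds imply (8), and hence $\mathbb E\,xx^\top\succeq\pi e^{-6m}I$.

Let $R=\lceil e^{2\mu_0}\rceil$. We run the filter from $w_0=0$ with
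$$A_0=\operatorname{diag}(R^{20},R^{200},R^{80},\dots,R^{80}).$$
In the coordinates $A_0^{-1/2}x$ and $A_0^{1/2}w$, this is Algorithm 1 with its standard prior, and Assumption I holds for every $\kappa\ge R^{201}=e^{O(m)}$. Given $\kappa$, we take the largest such $m$. We carry out the analysis in the original coordinates.

Since $P_t\preceq P_0$, we have $v_t\le R^{-18}$ and $|e^\top(w_t-w_{t-1})|\le(v_t\,e^\top P_0e)^{1/2}$ for every $e$. In particular,
$$|\alpha_t-\alpha_{t-1}|\le R^{-19},\quad|\theta_t-\theta_{t-1}|\le R^{-100},\quad\|(\theta,\eta)_t-(\theta,\eta)_{t-1}\|\le R^{-40}.\tag{9}$$
Put $n_1=R^{30}$, $n_2=R^{90}$ and $z_{jk}(t)=x_{jk}^\top w_t$.

**Lemma 7.** *With probability at least $1-4e^{-m}$, we have $\|w_n\|\le R$ for all $n$, and for all $n\ge n_1$,*
$$|\alpha_n-1|\le1/\mu_0,\qquad z_{jk}(n)\ge0\quad\text{for all }j,k.$$

**Lemma 8.** *With probability at least $1-5e^{-m}$, the conclusions of Lemma 7 hold and, for all $j$ and all $n\ge n_2$,*
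$$\sum_{t=n_1}^{n-1}\sum_{k=0}^M\chi_k\,h(z_{jk}(t))\big(z_{jk}(n)-z_{jk}(t)-2\big)\le-\frac{ne^{-4m}}4.\tag{10}$$

The rest of the proof is deterministic on this event. Fix $j$ and omit it from the notation.

**Averages over the past.** Let
$$\omega_k(t)=\chi_kh(z_k(t)),\qquad W_n=\sum_{t=n_1}^{n-1}\sum_k\omega_k(t).$$
Write $\langle\cdot\rangle_n$ for the average over these pairs $(t,k)$ with weights $\omega_k(t)/W_n$.

For $n\ge n_2$, the terms with $z_k(t)>6m$ contribute at most $n(M+1)(6m+2)e^{-5m}\le ne^{-4m}/8$ to $\sum\omega_k(t)(z_k(t)+2)$. Therefore
$$W_n\langle z_k(t)+2\rangle_n\le7mW_n+ne^{-4m}/8.$$
Together with (10), this gives $W_n\langle z_k(n)\rangle_n+ne^{-4m}/8\le7mW_n$. All margins are nonnegative, so
$$\langle z_k(n)\rangle_n\le7m,\qquad\langle z_k(t)\rangle_n\le14m,\qquad ne^{-5m}\le W_n\le ne^{2m}.\tag{11}$$
The last upper bound uses only $\omega_k(t)\le e^m$.

**A speed limit.** Define $\Psi_n=\langle z_k(t)+k\rangle_n$. We claim that, for an absolute constant $C_*$ that does not depend on $K$,
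$$\Psi_{n'}-\Psi_n\le C_*\big(\log(n'/n)+7m\big)\qquad(n'\ge n\ge n_2).\tag{12}$$

At time $n$, we have $z_{k+1}-z_k=s_k-K\alpha$, where $s_k=(2/K)\chi_k\zeta$ is geometric with ratio $1+2/K$. Let $k^\circ$ minimize $z_k$.

If $k^\circ<M$, then $s_{k^\circ}\ge K\alpha$, so every later difference is at least $2\alpha\ge1$. If $k^\circ>0$, then $s_{k^\circ-1}\le K\alpha$, so every earlier difference is at most $-2\alpha/(1+2/K)\le-1$. Hence
$$f_k:=z_k-z_{k^\circ}\ge\max\{0,\,|k-k^\circ|-1\}.\tag{13}$$
It follows that
$$\frac{\omega_k(n)}{\omega_{k^\circ}(n)}\le4e^{2|k-k^\circ|/K-f_k}\le7e^{-f_k/2}.$$
The average of $z_k(n)+k$ under the current weights $\omega_k(n)$ is therefore at most
$$z_{k^\circ}+k^\circ+\sum_k7e^{-f_k/2}(2f_k+1)\le z_{k^\circ}+k^\circ+C,$$
where $C$ does not depend on $K$.

By (13), $z_{k^\circ}+k^\circ\le z_k(n)+k+1$ for every $k$. Averaging with $\langle\cdot\rangle_n$ and using (10) gives $z_{k^\circ}+k^\circ\le\Psi_n+3$. So the terms added at time $n$ have average at most $\Psi_n+C_*$, and
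$$\Psi_{n+1}-\Psi_n\le C_*\frac{W_{n+1}-W_n}{W_{n+1}}\le C_*\log\frac{W_{n+1}}{W_n}.$$
Summing and applying (11) proves (12).

**Crossing one group.** For $1\le j\le J+1$, let $T_j$ be the first $n\ge n_2$ with $4^j\tau_n\le2\mu_0$, and let $T_j=\infty$ if there is none. By (9) and Lemma 7, $\tau_{n_2}\ge2\mu_0-3$, so $T_1>n_2$. One step changes $4^{J+1}\tau$ by at most 1. Thus $4^j\tau_{T_j}\in[2\mu_0-1,2\mu_0]$ whenever $T_j$ is finite.

Suppose $T_{j+1}$ is finite. The margins in group $j$ are
$$z_k=\gamma-K\alpha k+\chi_k\zeta,\qquad\text{where }\gamma=\mu_0\alpha-4^j\tau.$$

At time $T_j$, we have $\gamma\le2-\mu_0\le-K^2$. The inequality $z_0\ge0$ gives $\zeta\ge-\gamma$. Hence
$$z_k\ge K^2(\chi_k-1)-K\alpha k\ge(2-\alpha)Kk\ge k.$$
By (11), $\langle k\rangle_{T_j}\le7m$, and so $\Psi_{T_j}\le21m$.

At time $T_{j+1}$, we have $|\gamma-2m-KM/2|\le2$. The inequality $z_M\ge0$ then forces $\zeta\ge0$, so $z_k\ge\gamma-K\alpha k$. By (11),
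$$K\alpha\langle k\rangle_{T_{j+1}}\ge\gamma-7m\ge KM/3.$$
Since $\alpha\le4/3$, we obtain $\Psi_{T_{j+1}}\ge M/4=Km/8$.

Now fix $K\ge8(21+8C_*)$. Then (12) gives $T_{j+1}\ge e^mT_j$. Consequently,
$$T_{J+1}>e^{mJ}\ge e^{m^2/3}.$$

For $n_2\le n<T_{J+1}$, we have $\tau_n>2\mu_04^{-J-1}$, whereas $\tau$ vanishes at $w_*$. Hence $\|w_n-w_*\|\ge1/R$. The same holds for $n<n_2$, because then $|\theta_n|\le1$ and $\theta_*=2\mu_0$. Passing to the coordinates of Algorithm 1 multiplies distances by at least $R^{10}$, so the distance there is at least 1. Lemma 2 gives the bound on the excess risk. Since $m=\Theta(\log\kappa)$, the theorem follows. ∎

## 5 Conclusions and Future Work

We have shown that the standard Gaussian filters for logistic regression reach the fast excess risk rate without modification, and that their worst-case burn-in is $\exp(\Theta(\log^2\kappa))$. Label noise forces the covariance to shrink within polynomial time. The superpolynomial delay comes from curvature that the filter recorded at earlier iterates and never discards.

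Our hard distribution has dimension and margin bound of order $\log\kappa$. We have not determined the burn-in in fixed dimension, or whether the exponent $B$ in Theorem 1 is tight for every pair $(B,\kappa)$. It would also be useful to identify natural designs on which the burn-in is polynomial, and to analyze filters with diagonal covariance.

## References

[1] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

[3] F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*, 2014.

[4] B. Bercu, A. Godichon-Baggioni and B. Portier. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. *SIAM Journal on Control and Optimization*, 2020. arXiv:1904.07908.

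[5] D. Bertsekas. Incremental least squares methods and the extended Kalman filter. *SIAM Journal on Optimization*, 1996.

[6] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 2002.

[7] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

[8] J. de Vilmarest and O. Wintenberger. Stochastic online optimization using Kalman recursion. *JMLR*, 2021. arXiv:2002.03636.

[9] S. P. Karimireddy, S. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv, 2018.

[10] M. Lambert, S. Bonnabel and F. Bach. The recursive variational Gaussian approximation (R-VGA). *Statistics and Computing*, 2022.

[11] J. Lee, J. Choi, D. Kim and M. Chae. Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442, 2026.

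[12] M. Mahdavi and R. Jin. Excess risk bounds for exponentially concave losses. arXiv, 2014.

[13] M. Mahdavi, L. Zhang and R. Jin. Lower and upper bounds on the generalization of stochastic exponentially concave optimization. *COLT*, 2015.

[14] Y. Ollivier. Online natural gradient as a Kalman filter. *Electronic Journal of Statistics*, 2018.

[15] M. Opper. A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks*, 1998.

[16] D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 2021.

[17] D. Spiegelhalter and S. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks*, 1990.

## Appendix A. Proof of Lemma 1

The two versions of the EKF satisfy (1) directly. If $v=0$, then $x=0$ and we may take $(a,b)=(h(z),r)$. So let $0<v\le1$.

For assumed density filtering, $\xi$ has density proportional to $e^{-U}$ with $U''=1/v+h$. The identity $\mathbb EU'(\xi)=0$ gives $b=\mathbb E\sigma(\xi)-y$. The Cramér–Rao and Brascamp–Lieb [7] inequalities state that
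$$1/\mathbb EU''(\xi)\le\operatorname{Var}\xi\le\mathbb E[1/U''(\xi)].$$
They imply $\mathbb Eh(\xi)/(1+v/4)\le a\le\mathbb Eh(\xi)$. The upper bound on the variance also applies to every exponential tilt of the density, which gives $\mathbb Ee^{s(\xi-\mathbb E\xi)}\le e^{s^2v/2}$ for all $s$.

The same formula for $b$, bounds on $a$ and exponential moment bound hold for the Laplace and variational filters by definition. In all three cases, therefore,
$$|b|\le1,\qquad|\mathbb E\xi-z|\le v,\qquad\mathbb E\big[(\xi-z)^2e^{|\xi-z|}\big]\le Cv.$$
Taylor's theorem and $|h'|,|h''|\le h$ give
$$|\mathbb E\sigma(\xi)-\sigma(z)|+|\mathbb Eh(\xi)-h(z)|\le Cv\,h(z).$$
Jensen's inequality and $(\log h)''\ge-1/2$ give
$$\mathbb Eh(\xi)\ge e^{-v/4}h(\mathbb E\xi)\ge e^{-5v/4}h(z).$$
These bounds imply (1). ∎

## Appendix B. Proof of Lemma 4

Consider the step from time $t$, and drop the indices. Put $g=\nabla L(w)$, $F=\nabla^2L(w)$ and $\rho=\mathbb E_t[a\|Px\|^2]$, so that $D=g^\top Pg+\rho$.

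The step $-bPx$ has norm at most 1, so the Hessian along it is at most $eF$. By (1),
$$\operatorname{tr}(PFP)=\mathbb E_t\big[h(z)\|Px\|^2\big]\le C\rho.$$
Hence
$$0\le L(w-bPx)-L(w)+b\,g^\top Px\le\tfrac e2\,x^\top PFPx\le C\min\{p^2,\rho\}.$$
Next, $\mathbb E_t[rx]=g$, $|g^\top Px|\le(v\,g^\top Pg)^{1/2}$ and $v\le\|Px\|$. Therefore
$$\big|\mathbb E_t[(b-r)\,g^\top Px]\big|\le C\sqrt{g^\top Pg}\;\mathbb E_t[av^{3/2}]\le\tfrac12g^\top Pg+C\rho.$$
Finally, $\operatorname{tr}P$ decreases by $a\|Px\|^2/(1+av)$. This decrease is at most $Cp^2$, and its conditional mean lies between $c\rho$ and $\rho$.

Let $X_t$ be the increment of $L(w_t)+C_1\operatorname{tr}P_t$, where $C_1$ is a large absolute constant. The bounds above give
$$\mathbb E_tX_t\le-D_t/2,\qquad|X_t|\le Cp_t,\qquad\mathbb E_tX_t^2\le Cp_tD_t.$$
Condition on the first $k$ examples and take $s=c/p_k$ with $c$ small. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E_te^{sX_t}\le e^{-sD_t/4}$ for $t\ge k$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta$,
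$$\sum_{t=k}^{l-1}(X_t+D_t/4)\le\frac{\log(1/\delta)}s\qquad\text{for all }l\ge k.$$
The lemma follows because $\operatorname{tr}P_k\le dp_k$. ∎

## Appendix C. Proof of Lemma 7

Apply Lemma 4 in the coordinates $x/R$ and $Rw$, where $p_t\le R^{-18}$. With probability at least $1-2e^{-m}$,
$$L(w_n)\le L(w_k)+e^{-m}\qquad\text{for }k\in\{0,n_1\}\text{ and all }n\ge k.\tag{14}$$
In particular, $L(w_n)\le1$. Each label has conditional probability at least $e^{-\mu_0}/2$, and one of the two losses is at least $|x^\top w_n|$. So $|x^\top w_n|\le2e^{\mu_0}/\pi$ on the support, and (8) gives $\|w_n\|\le R$. The same argument applied to $x^\circ$, whose labels have probability at least $\sigma(-1)$, gives $|\alpha_n|\le8$.

Let $u=(1,0,\dots,0)$. Then $x_{jk}^\top u=\mu_k+2\mu_04^j(\chi_k-1)\ge\mu_k$. For $z\ge\mu$, the conditional excess loss is
$$\int_\mu^z(\sigma(s)-\sigma(\mu))\,ds\le e^{-\mu}(z-\mu).$$
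The excess loss at $x^\circ$ is zero. Hence $\mathcal E(u)\le2\mu_02^me^{-3m}\le e^{-m}$.

We show that the filter nearly reaches this risk by time $n_1$. Put $S_t=(A_t)_{11}$ and $g_t=\partial_\alpha L(w_t)$, and let $\phi_t$ be the first coordinate of $x_t$. For $t\le n_1$, the first row of $A_t$ has norm at most $CR^{32}$. The first coordinate of the identity
$$A_t(w_t-w_{t-1})=-b_t(1+a_tv_t)x_t,$$
together with (9), gives
$$S_t(\alpha_t-\alpha_{t-1})=-r_t\phi_t+O(R^{-8}).$$
Taylor's theorem and (9) give
$$g_t-g_{t-1}=\partial_\alpha^2L(w_{t-1})(\alpha_t-\alpha_{t-1})+O\big(R^3(\alpha_t-\alpha_{t-1})^2+R^{-38}\big).$$
Combining the last two displays with $S_t-S_{t-1}=a_t\phi_t^2$,
$$S_tg_t-S_{t-1}g_{t-1}=\big[h(z_t)\phi_t^2\,g_{t-1}-r_t\phi_t\,\partial_\alpha^2L(w_{t-1})\big]+O(R^{-6}+R^3t^{-1/3}).$$
The bracket has conditional mean zero and absolute value at most $R^3$. Since $|S_0g_0|\le R^{21}$, Azuma's inequality gives $|S_{n_1}g_{n_1}|\le CR^{24}$ with probability at least $1-e^{-m}$.

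With probability at least $1-e^{-m}$, the feature $x^\circ$ occurs at least $n_1/4$ times by time $n_1$. Each occurrence adds at least $e^{-C_0}h(8)$ to $S_t$. Therefore $S_{n_1}\ge cR^{30}$ and $|g_{n_1}|\le CR^{-6}$.

By (9), the other coordinates of $w_{n_1}$ have norm at most $R^{-10}$. Convexity now gives
$$L(w_{n_1})\le L(u)+\nabla L(w_{n_1})^\top(w_{n_1}-u)\le L(u)+CR^{-6}.$$
By (14), $\mathcal E(w_n)\le3e^{-m}$ for all $n\ge n_1$.

The model is well specified, so every support point contributes a nonnegative amount to the excess risk. A negative margin at $x_{jk}$ would contribute at least $\pi/2>3e^{-m}$, which is impossible. The contribution of $x^\circ$ forces $|\alpha_n-1|\le Ce^{-m/2}\le1/\mu_0$. ∎

## Appendix D. Proof of Lemma 8

Work on the event of Lemma 7. Let $\psi_t$ be the $\eta_j$-coordinate of $x_t$. It equals $\chi_k$ if $x_t=x_{jk}$, and it is zero outside group $j$. Apply Lemma 3 with $u=w_n$, which is valid after rescaling as in Appendix C. Its $\eta_j$-coordinate gives
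$$\Big|\sum_{t\le n}\psi_t\big[h(z_t)(x_t^\top w_n-z_t)+r_t\big]\Big|\le R^{81}+C\big(nR^{-15}+R^3n^{2/3}\big).$$
The sum on the left equals
$$w_n^\top\sum_{t\le n}\psi_th(z_t)x_t+\sum_{t\le n}\psi_t\big(r_t-h(z_t)z_t\big).$$
Both sums have adapted terms bounded by $R^2$. Apply Azuma's inequality to each coordinate, with a union bound over coordinates, $j$ and $n$. With probability at least $1-e^{-m}$, replacing the terms by their conditional means changes the whole expression by at most $R^4n^{2/3}$, for all $j$ and $n$.

The terms involving $w_0,\dots,w_{n_1-1}$ contribute at most $Cn_1R^3$. For $n\ge n_2=R^{90}$, each of these errors is $O(nR^{-9})$. Dividing by $\pi\ge1/R$, we obtain
$$\sum_{t=n_1}^{n-1}\sum_k\chi_k\Big[h(z_{jk}(t))\big(z_{jk}(n)-z_{jk}(t)\big)-\sigma(-z_{jk}(t))+\sigma(-\mu_k)\Big]\le CnR^{-8}.$$
For $z\ge0$, we have $\sigma(-z)\le2h(z)$. Also,
$$\sum_k\chi_k\sigma(-\mu_k)\ge\sigma(-4m)\ge e^{-4m}/2.$$
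The left side of (10) is therefore at most
$$CnR^{-8}-(n-n_1)e^{-4m}/2\le-ne^{-4m}/4.\qquad∎$$
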